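# The Best Finite Difference Operator for Recovering a Phantom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piecewise constant images are the standard illustration of the cosparse analysis model, and the standard operator for them takes differences between adjacent pixels. For an $N\times N$ image with curved contours, the known recovery guarantees ask for a number of Gaussian measurements at least of order $N$, the length of the contours. Finite differences can be taken along any graph, however, and the effect of this choice on the number of measurements does not seem to have been examined.

We determine the best that a graph can do. With difference quotients along all primitive lattice vectors of length at most $N^{1/7}$, analysis $\ell_1$-minimization recovers every phantom with separated, smooth, positively curved contours from $O(N^{6/7})$ measurements. Crossing contours cost at most a further factor $(\log N)^{1/7}$. Conversely, for every weighted graph on the pixels, some disc requires order $N^{6/7}$ measurements. The optimal operator works far below the cosparse uniqueness threshold: the $\ell_0$ problem that it relaxes fails until the number of measurements is of order $N^{8/7}$.

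**Keywords:** Analysis Model, Cosparsity, Finite Differences, Total Variation, Farey Arcs, Compressed Sensing.

## 1. Introduction

An analysis prior describes a signal through the linear functionals that vanish on it. Suppose that $x\in\mathbb R^d$ is observed through a matrix $M\in\mathbb R^{m\times d}$, and that $\Omega x$ has many zeros for a known operator $\Omega$. The cosparse model of Nam, Davies, Elad and Gribonval [14] seeks $x$ by solving

$$\min_{x'}\ \|\Omega x'\|_0\quad\text{subject to}\quad Mx'=Mx, \tag{1}$$

or the convex relaxation

$$\min_{x'}\ \|\Omega x'\|_1\quad\text{subject to}\quad Mx'=Mx. \tag{2}$$

The leading example in [14] is the finite difference operator. It is defined there on an arbitrary graph, specialized to the pixel grid, and tested on the Shepp–Logan phantom, a superposition of ellipses. At resolution $256\times256$ the phantom lies in a cosparse subspace of dimension 14. Yet other images of equal cosparsity fill a subspace of dimension 1276, about half the length of its contours. This second number governs uniqueness in (1), and it serves in [14] as the yardstick for algorithms.

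The specialization to the grid leaves a question behind: *which graph on the pixels lets (2) recover such a phantom from the fewest measurements?* Cosparsity suggests that adding longer edges can only do harm. We show that the relaxation behaves in the opposite way, and we find the optimum. The paper covers the following topics.

1. **Cosparsity:** Section 2 defines an operator $\Omega_q$ whose differences reach distance $q$. Section 3 shows that problem (1) with this operator needs at least order $Nq$ measurements of an $N\times N$ phantom.

2. **Recovery:** Section 4.1 shows that problem (2) needs only order $N/q$ Gaussian measurements, for all $q$ up to about $N^{1/7}$. One matrix serves all phantoms, and the recovery is stable under noise.

3. **Optimality:** Section 4.2 shows that no graph does better, whatever its weights and whether or not it is translation invariant. Among graphs with edges of length at most $R$, the optimal number of measurements for phantoms with separated contours is $N/R+N^{6/7}$, up to constant factors.

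The longer proofs are in the appendices.

**Related Work.** For the grid operator, Needell and Ward [15] and Cai and Xu [4] proved that $s\,\mathrm{polylog}(N)$ Gaussian measurements recover an image with $s$ nonzero differences. For a phantom, $s$ is of order $N$. Giryes, Plan and Vershynin [10] showed that the dimension of the cosparse subspace does not govern stable recovery. Genzel, Kutyniok and März [8] showed that cosparsity alone does not predict the success of (2), and Genzel, März and Seidel [9] established this for finite differences in one dimension.

The closest result is due to Chatterjee and Goswami [5], who go below the contour length for images made of a few axis-parallel rectangles. We return to it in Section 4.4. There are also recovery results for piecewise constant functions on a continuous domain [7, 11, 16], which concern different measurement models. We know of no earlier guarantee for (2) with $o(N)$ Gaussian measurements of an image with curved contours.

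Several of our tools are borrowed. Boykov and Kolmogorov [3] used wide pixel neighbourhoods to approximate the Euclidean perimeter. Haar expansions are used for total variation in [4, 9, 15], and dual vectors that interpolate between the signs of the jumps appear in [6, 17]. Cutting a convex curve into Farey arcs is a classical method of lattice point counting, going back to Voronoi and Sierpiński; see [12].

## 2. Graphs, Phantoms and Descent Cones

### 2.1. Finite Difference Operators

The pixel set is $G=\{1,\dots,N\}^2$, and $|\cdot|$ is the Euclidean length in the plane. A *weighted graph* on $G$ is a symmetric array $w_{zy}\ge0$ with $w_{zz}=0$. Its operator $\Omega_w$ has one row $w_{zy}(x(z)-x(y))$ for each pair $\{z,y\}$ of positive weight. The *range* of the graph is the largest distance $|z-y|$ among these pairs.

An integer vector is *primitive* if its coordinates are coprime. For real $q\ge1$, let $\mathcal V_q$ be the set of primitive vectors of length at most $q$.

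**Definition 1.** The operator $\Omega_q$ is $\Omega_w$ with $w_{zy}=1/|z-y|$ if $z-y\in\mathcal V_q$, and $w_{zy}=0$ otherwise.

The rows of $\Omega_q$ are difference quotients, and $\Omega_1$ is the operator $\Omega_{\rm DIF}$ of [14]. There are $O(N^2q^2)$ rows, so (2) is a linear program of polynomial size.

### 2.2. Phantoms

Fix a constant $H\ge10$.

**Definition 2.** A *phantom* is the restriction to $G$ of a function $\sum_{i=1}^Ka_i\mathbf 1_{E_i}$, with $K\le H$ and arbitrary real $a_i$, such that:

* Each $E_i$ is a compact convex subset of $[1,N]^2$, at distance at least $N/H$ from the frame of this square.
* Each *contour* $\Gamma_i=\partial E_i$ is $C^2$, with curvature between $1/(HN)$ and $H/N$.
* There is a set $J$ of at most $H$ points, called *junctions*, such that
$$|y-y'|\ge \frac{\min\{N,\operatorname{dist}(y,J)\}}{H}\qquad\text{for } y\in\Gamma_i,\ y'\in\Gamma_j,\ i\ne j. \tag{3}$$

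The phantom is *simple* if $J$ is empty, in which case its contours are at least $N/H$ apart. We put $\mathcal L=1$ for simple phantoms and $\mathcal L=\log N$ for the others.

For example, take finitely many ellipses in the open unit square whose boundaries are disjoint or cross transversally. Digitizing any superposition of them gives a phantom at every large resolution, with a single value of $H$.

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ when this holds in both directions. The constants $c,C$ depend only on $H$. Throughout, $N$ exceeds a threshold that depends only on $H$.

### 2.3. Counting Measurements

Let $f(x)=\|\Omega x\|_1$, with one-sided directional derivative $f'(x;h)$. The *descent cone* at $x$ is $\mathcal D=\{h:f'(x;h)\le0\}$. It depends on $x$ only through the signs of $\Omega x$. Since $f$ is polyhedral, $x$ is the unique solution of (2) exactly when $\operatorname{Null}(M)\cap\mathcal D=\{0\}$.

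The *statistical dimension* of this cone is

$$\delta(\Omega,x)=\mathbb E\,\|\Pi_{\mathcal D}\,g\|_2^2,$$

where $g$ is a standard Gaussian vector and $\Pi_{\mathcal D}$ is the projection onto $\mathcal D$. The subdifferential $\partial f(x)$ lies in the polar cone of $\mathcal D$, so

$$\delta(\Omega,x)\le\mathbb E\operatorname{dist}^2\big(g,\lambda\,\partial f(x)\big)\qquad\text{for every }\lambda>0. \tag{4}$$

Let $M$ have $m$ rows and independent standard Gaussian entries. Two published results identify $\delta=\delta(\Omega,x)$ as the required number of measurements.

* **Success** (Gordon's theorem; see [18, Section 3]). If $m\ge16(\delta+1)$, then with probability at least $1-e^{-m/32}$,
$$\|Mh\|_2\ge\tfrac14\sqrt m\,\|h\|_2\qquad\text{for all }h\in\mathcal D. \tag{5}$$
* **Failure** ([1, Theorem 7.1]). If $m\le\delta/2$, then $x$ is the unique solution of (2) with probability at most $4e^{-c\delta}$, where $c>0$ is absolute.

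## 3. What Cosparsity Predicts

The uniqueness theory of [14] is expressed through $\kappa_\Omega(\ell)$, the largest dimension of a subspace annihilated by $\ell$ rows of $\Omega$. By this measure, $\Omega_q$ becomes worse as $q$ grows.

**Proposition 3.** *Let $1\le q\le N^{1/7}$. Let $x$ be a phantom that is nonzero at every pixel of some disc of radius $N/H$ in $[1,N]^2$, and let $\ell$ be the number of zeros of $\Omega_qx$. Then $\kappa_{\Omega_q}(\ell)\gtrsim Nq$. If $m\le cNq$, there is no matrix $M$ with $m$ rows for which $x$ solves (1) with $\Omega=\Omega_q$.*

*Proof.* The lattice lines of primitive direction $v$ are $1/|v|$ apart. Hence $\gtrsim N|v|$ of them contain a pixel of the disc. Each of these also contains a zero pixel near the frame, and therefore a nonzero difference. Primitive vectors have positive density, so summing over $v$ gives $\|\Omega_qx\|_0\gtrsim Nq^3$.

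On the other hand, a set of $m$ pixels is involved in only $O(mq^2)$ rows. If $m\le cNq$, the images supported on this set are therefore annihilated by more than $\ell$ common rows. This gives the bound on $\kappa$. Finally, $Mx$ is a combination of at most $m$ columns of $M$. So (1) has a feasible point supported on at most $m$ pixels, and this point is strictly more cosparse than $x$. ∎

For ordinary sparse vectors, such a bound would also limit the relaxation. A fixed vector with $k$ nonzero entries is almost surely the sparsest solution once there are $k+1$ Gaussian measurements, and it cannot be the unique $\ell_1$ minimizer with fewer than $k$. The next section shows that no such relation holds here.

## 4. Theoretical Analysis of the Relaxation

### 4.1. A Sufficient Number of Measurements

The following result is proved in Appendices A and B.

**Theorem 4.** *For every phantom $x$ and every $q$ with $1\le q\le(N/\mathcal L)^{1/7}$,*

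$$\delta(\Omega_q,x)\lesssim N/q.$$

The largest allowed $q$ gives $N^{6/7}$ for simple phantoms and $N^{6/7}(\log N)^{1/7}$ in general. The operator uses no knowledge of the positions, shapes or intensities of the sets $E_i$. The measurement matrix does not need this knowledge either.

**Corollary 5.** *Let $1\le q\le N^{1/7}$, and let $M$ be Gaussian with $m\ge CN/q$ rows. With probability at least $1-e^{-m/64}$, the following holds simultaneously for all phantoms $x$ with $q\le(N/\mathcal L)^{1/7}$. If $\|b-Mx\|_2\le\sigma$, then every minimizer $\hat x$ of $\|\Omega_qx'\|_1$ subject to $\|b-Mx'\|_2\le\sigma$ satisfies*

$$\|\hat x-x\|_2\le8\sigma/\sqrt m.$$

*In particular, (2) recovers all these phantoms exactly.*

*Proof.* We count descent cones. The signs of $\Omega_qx$ are determined by the sets $E_i\cap G$ and by the ordering, with ties, of the $2^K$ subset sums of the $a_i$. There are $O(1)$ such orderings.

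Each set $E_i\cap G$ is determined by its convex hull. The sides of this polygon are distinct integer vectors of total length at most $4N$. Since $k$ distinct integer vectors have total length $\gtrsim k^{3/2}$, the polygon has $O(N^{2/3})$ vertices, as observed by Jarník [13]. Hence there are at most $\exp(CN^{2/3}\log N)\le e^{m/64}$ cones.

By Theorem 4 and a union bound, (5) holds for all of them with the stated probability. It remains to apply (5) to $h=\hat x-x$, which lies in $\mathcal D$ and satisfies $\|Mh\|_2\le2\sigma$. ∎

### 4.2. A Necessary Number of Measurements for Every Graph

A graph tailored to one image can be trivially good: it suffices to delete from the grid the edges that cross the contours. The meaningful question is how well a graph can do when it is chosen before the image. The following answer is proved in Appendix C.

**Theorem 6.** *Let $w$ be any weighted graph on $G$ of range at most $R$, where $1\le R\le\infty$. There is a disc of radius between $N/8$ and $N/8+1$ whose indicator $x$ is a simple phantom and satisfies*

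$$\delta(\Omega_w,x)\ge c\,\big(N/R+N^{6/7}\big),$$

*where $c>0$ is absolute.*

By Section 2.3, problem (2) fails on this disc with overwhelming probability when $m$ is at most half of this bound. Taking $q=\min\{R,N^{1/7}\}$ in Theorem 4 now answers the question of the introduction.

**Corollary 7.** *For $1\le R\le\infty$,*

$$\inf_{w\text{ of range}\le R}\ \ \sup_{x\text{ simple phantom}}\ \delta(\Omega_w,x)\ \asymp\ \frac NR+N^{6/7}.$$

The table below compares the two programs in the worst case over simple phantoms.

| Operator | Measurements for (1) | Gaussian measurements for (2) |
|---|---|---|
| $\Omega_{\rm DIF}=\Omega_1$ | $\gtrsim N$ | $\asymp N$ |
| $\Omega_q$, $1\le q\le N^{1/7}$ | $\gtrsim Nq$ | $\asymp N/q$ |
| $\Omega_q$, $q=N^{1/7}$ (optimal) | $\gtrsim N^{8/7}$ | $\asymp N^{6/7}$ |

### 4.3. Where the Exponent Comes From

The following explanation is informal and is not used in the proofs.

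Call the distance from a pixel to the contours its *depth*. Along a contour of typical slope, the best lattice step of length at most $q$ changes the depth by about $1/q$. A pixel much deeper than $1/q$ therefore has a neighbour on its own side of the contour in both directions of such a step, and these two neighbours hold it in place. The pixels at depth below about $1/q$ are not held, and there are about $N/q$ of them.

Long edges also have a cost. Once the weights are scaled so that the longest edges can carry unit noise, each of the $q^2$ directions contributes a term of norm about $q$ to the subgradient. This adds $(q^3)^2$ to the right side of (4). The terms $N/q$ and $q^6$ balance at $q=N^{1/7}$.

### 4.4. Relation to the Work of Chatterjee and Goswami

The paper [5] concerns denoising, but it proceeds by estimating the same descent cone. In our notation, it shows that $\delta(\Omega_1,x)\lesssim k^{5/4}\sqrt N\log^9N$ when $x$ consists of $k$ axis-parallel rectangles of bounded aspect ratio. For those images, a gap between (1) and (2) is thus implicit in their work.

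Their simulations show no such gain for a diagonal contour. Theorem 6 shows that on discs, no graph of bounded range gains more than a constant factor. To go below the length of a curved contour, the graph has to grow with the resolution.

## 5. Conclusions and Further Work

We have found the optimal number of Gaussian measurements for recovering simple phantoms by $\ell_1$-minimization of finite differences. It is of order $N^{6/7}$ and is attained by an explicit translation invariant graph. Along the family $\Omega_q$, cosparsity and the relaxation rank the operators in opposite orders, so $\kappa_\Omega$ can mislead as a criterion for designing analysis operators.

Our results are asymptotic. We have not optimized the constants or run experiments, and at $N=256$ the range $N^{1/7}$ is only about $2.2$.

Three questions remain.

1. We have not shown that the factor $(\log N)^{1/7}$ is necessary when contours cross.
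2. Theorem 6 covers operators whose rows are differences of two pixels. Other convex regularizers may do better. Indeed, the count in Corollary 5, together with [2], shows that $O(N^{2/3}\log N)$ measurements embed the phantoms stably.
3. We do not know whether greedy analysis algorithms, or Fourier measurements along radial lines, benefit in the same way from longer edges.

## Appendix A. A Subgradient Built from Flat Boxes

In this appendix $\Omega=\Omega_q$ and $x$ is any image. Sums over $v$ take one vector from each pair $\pm v$ in $\mathcal V_q$.

We index the edge $(z,z+v)$ by $z$ and write $\nabla_vx(z)=x(z+v)-x(z)$. Functions on the edges of $G$ are extended by zero, so that $\nabla_v^T\zeta(z)=\zeta(z-v)-\zeta(z)$. An edge is a *jump* if $\nabla_vx\ne0$ on it. The set $\lambda\,\partial f(x)$ consists of the vectors $\sum_v\nabla_v^T\zeta_v$ with

$$|\zeta_v|\le\frac\lambda{|v|}\ \text{ on all edges},\qquad\zeta_v=\frac\lambda{|v|}\operatorname{sign}(\nabla_vx)\ \text{ on the jumps}. \tag{6}$$

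A *line* is a set $(z+\mathbb Zv)\cap G$. A *run* is a maximal set of consecutive pixels of a line on which $x$ is constant. On each line, let $\eta_v$ equal $\operatorname{sign}(\nabla_vx)$ on the jumps and zero on the two missing edges beyond the ends, and interpolate linearly in between. Then $|\eta_v|\le1$. Moreover, $|\nabla_v^T\eta_v|\le2/|I|$ on a run $I$, and $\eta_v$ vanishes on lines without jumps. Hence

$$\gamma_v:=\|\nabla_v^T\eta_v\|_2\qquad\text{satisfies}\qquad\gamma_v^2\le4\sum_I\frac1{|I|}, \tag{7}$$

where the sum is over the runs of the lines of direction $v$ that contain a jump.

A *box* is a set

$$P=\{z_0+iv+i'v':\ 0\le i<a,\ 0\le i'<a'\}\subset G,$$

where $v,v'\in\mathcal V_q$ are linearly independent and $a,a'$ are powers of two, possibly 1. Its *halo* $P^*\subset\mathbb Z^2$ is obtained by allowing $-a<i<2a-1$ and $-a'<i'<2a'-1$. Thus $|P^*|\le9|P|$, and a single pixel is its own halo. The box is *flat* if $x$ is constant on $P^*\cap G$.

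Put $L_P=(1+\log_2|P|)^{3/2}$. The *loads* of $P$ are

$$\alpha_{P,v}=2L_P\sqrt{a/a'}\quad(\text{if }a>1),\qquad\alpha_{P,v'}=2L_P\sqrt{a'/a}\quad(\text{if }a'>1).$$

In all other cases and directions the load is zero. The next lemma says that flows of this size absorb all but a bounded amount of the noise in a box.

**Lemma 8.** *Let $g\in\mathbb R^P$ have independent centred Gaussian entries of variance at most one. Then*

$$g=\nabla_v^TF_v+\nabla_{v'}^TF_{v'}+r,$$

*where $F_v,F_{v'}$ are supported on edges inside $P$, $r$ is supported on $P$, and*

$$|F_v|\le\alpha_{P,v},\qquad|F_{v'}|\le\alpha_{P,v'},\qquad\mathbb E\|r\|_2^2\le C.$$

*Proof.* Bisect $P$ repeatedly. For $\log_2\min\{a,a'\}$ rounds, halve the $v$-side of every cell and then its $v'$-side. After that, keep halving the side that is still longer than one. There are $\log_2|P|$ generations of cuts, and generation $j\ge0$ cuts $2^j$ cells.

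To a cell of size $b\times b'$ attach the Haar function $\psi$ equal to $\pm(bb')^{-1/2}$ on its two halves. These functions and the normalized constant form an orthonormal basis of $\mathbb R^P$.

If the $v$-side is halved, then $\psi$ sums to zero along every line of direction $v$. Taking partial sums gives $\psi=\nabla_v^TF_\psi$, with $F_\psi$ supported inside the cell and $|F_\psi|\le\frac12\sqrt{b/b'}$. The order of the cuts ensures $b/b'\le2a/a'$, so $|F_\psi|\le\sqrt{a/a'}$. The same holds with the two directions exchanged.

Call a function $\psi$ of generation $j$ *small* if $|\langle g,\psi\rangle|\le2\sqrt{j+1}$. Let $F_v$ and $F_{v'}$ be the sums of $\langle g,\psi\rangle F_\psi$ over the small functions of the respective directions. An edge lies inside at most one cell of each generation, so the bounds on $F_v$ and $F_{v'}$ follow.

The remainder $r$ consists of the constant component and the components that are not small. A centred Gaussian $\xi$ of variance at most one satisfies $\mathbb E[\xi^2;|\xi|>u]\le Ce^{-u^2/4}$. Therefore

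$$\mathbb E\|r\|_2^2\le1+C\sum_j2^je^{-j}\le C.\qquad∎$$

**Proposition 9.** *Let $\mathcal P_1,\mathcal P_2,\dots$ be finitely many families of flat boxes that together cover $G$. Suppose that, within each family, no pixel lies in more than $\mu$ halos. Suppose also that*

$$\mu\sum_k\max_{P\in\mathcal P_k}\alpha_{P,v}\le\frac\lambda{|v|}\qquad\text{for every }v. \tag{8}$$

*Then*

$$\sqrt{\delta(\Omega_q,x)}\le\lambda\sum_v\frac{\gamma_v}{|v|}+C\sum_k\Big(\mu\sum_{P\in\mathcal P_k}L_P^2\Big)^{1/2}. \tag{9}$$

*Proof.* Assign each pixel to one box containing it. This splits a standard Gaussian vector as $g=\sum_Pg_P$. Apply Lemma 8 to each $g_P$ and add the flows, obtaining

$$g=\sum_v\nabla_v^TF_v+\sum_Pr_P.$$

We make room for these flows by damping $\eta_v$. For a box with $a>1$, define on $\mathbb Z^2$

$$\chi_{P,v}(z_0+iv+i'v')=\Big(1-\frac{\operatorname{dist}(i,[0,a-2])}a\Big)_+\qquad(i\in\mathbb Z,\ 0\le i'<a'),$$

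and $\chi_{P,v}=0$ elsewhere. Define $\chi_{P,v'}$ likewise when $a'>1$.

The function $\chi_{P,v}$ equals one on the $v$-edges inside $P$. It is nonzero only on edges with both ends in $P^*$, so by flatness it vanishes on the jumps. In addition,

$$\alpha_{P,v}\,|\chi_{P,v}(z)-\chi_{P,v}(z-v)|\le2L_P|P|^{-1/2}\,\mathbf 1_{P^*}(z). \tag{10}$$

Set $\phi_v=\sum_P\alpha_{P,v}\chi_{P,v}$. By (8) we have $|F_v|\le\phi_v\le\lambda/|v|$ on $G$, and $\phi_v$ vanishes on the jumps. Consequently

$$\zeta_v=\Big(\frac\lambda{|v|}-\phi_v\Big)\eta_v+F_v$$

satisfies (6). The product rule gives

$$\nabla_v^T(\zeta_v-F_v)(z)=\Big(\frac\lambda{|v|}-\phi_v(z)\Big)\nabla_v^T\eta_v(z)+\big(\phi_v(z)-\phi_v(z-v)\big)\eta_v(z-v).$$

Together with (10), this yields the pointwise bound

$$\Big|g-\sum_v\nabla_v^T\zeta_v\Big|\le\sum_v\frac\lambda{|v|}|\nabla_v^T\eta_v|+\sum_P\Big(|r_P|+4L_P|P|^{-1/2}\mathbf 1_{P^*}\Big).$$

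The term belonging to $P$ is supported on $P^*$ and has expected squared norm $O(L_P^2)$. Apply the Cauchy–Schwarz inequality pointwise within each family, and the triangle inequality between families and directions. Then (4) gives (9). ∎

## Appendix B. Proof of Theorem 4

We use two standard facts about a contour $\Gamma=\partial E$.

* **(F1)** At each point of $\Gamma$, one of the two tangent open discs of radius $N/H$ lies inside $E$, and the other lies outside. This follows from Blaschke's rolling theorem and convexity.
* **(F2)** The contour has length $\asymp N$, and its intersection with a disc of radius $r$ lies in an arc of length $O(r)$. This holds because $E$ is convex and lies between two concentric discs of radii $\asymp N$.

### B.1. Short Runs

**Lemma 10.** *For a phantom and $v\in\mathcal V_q$, we have $\gamma_v^2\lesssim\mathcal L\,|v|^2$.*

*Proof.* There are $O(N|v|)$ lines of direction $v$, spaced $1/|v|$ apart. By convexity each has at most $2K+1$ runs. The runs with $2|I||v|\ge N/H$ therefore contribute $O(|v|^2)$ to (7).

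Now consider a run in (7) with at most $n$ pixels, where $2n|v|<N/H$. It is too short to join a contour to the frame, so both of its ends are jumps. Membership in some $E_i$ changes at one end, and membership in some $E_j$ changes at the other.

If $i=j$, the line cuts a chord of length at most $2n|v|$ from $E_i$. By (F1) and the concavity of the chord length, the line is within $H(n|v|)^2/N$ of one of the two tangents to $E_i$ parallel to $v$. There are $O(1+n^2|v|^3/N)$ such lines.

If $i\ne j$, then (3) shows that the line passes within $2Hn|v|$ of a junction. There are $O(n|v|^2)$ such lines, and none if the phantom is simple.

Group the runs dyadically by length. Summing over powers of two $n\lesssim N/|v|$, we obtain

$$\gamma_v^2\lesssim|v|^2+\sum_n\frac1n\Big(1+\frac{n^2|v|^3}N+n|v|^2\,\mathbf 1_{J\ne\emptyset}\Big)\lesssim\mathcal L\,|v|^2.\qquad∎$$

### B.2. Farey Arcs

Let $k_*=\lfloor\log_2q\rfloor$. For $0\le k\le k_*$ put

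$$Q=2^{-k}q,\qquad t=16^k/q,\qquad\text{so that}\qquad Q\ge1,\quad tQ=8^k,\quad tQ^4=q^3. \tag{11}$$

Pixels at depth about $t$ will be handled with vectors of length at most $Q$.

Order $\mathcal V_Q$ by angle, and let $B=\{v,v'\}$ be a pair of consecutive vectors, named so that $|v|\le|v'|$. The triangle with vertices $0,v,v'$ contains no other lattice point, so $|\det(v,v')|=1$. The primitive vector $v+v'$ is not in $\mathcal V_Q$, so $Q/2<|v'|\le Q$. The angle between $v$ and $v'$ is at most $\pi/2$, and its sine is $1/(|v||v'|)$.

Orient a contour $\Gamma$, and let $\mathcal A_B$ be the arc on which the tangent direction lies between $v$ and $v'$. These arcs partition $\Gamma$, up to their endpoints. By the curvature bounds, the length of $\mathcal A_B$ is comparable to

$$\Delta_B:=\frac N{|v||v'|}\ge\frac N{q^2}\ge q^3.$$

In particular $\sum_B\Delta_B\asymp N$. At every point of $\mathcal A_B$, a unit normal $\nu$ satisfies

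$$|\langle v,\nu\rangle|\le1/|v'|,\qquad|\langle v',\nu\rangle|\le1/|v|. \tag{12}$$

Let $S_B$ be the set of lattice points that are within $18t$ of $\Gamma$ and within $18q^3$ of $\mathcal A_B$. The next estimate is of a classical type, and we include a proof for completeness.

**Lemma 11.** $|S_B|\lesssim t\,\Delta_B$.

*Proof.* By (F2), the set $S_B$ lies within $18t$ of an arc of length $O(\Delta_B)$ that contains $\mathcal A_B$. If $t$ exceeds a small constant, comparison with area proves the claim, since $t\le\Delta_B$.

Otherwise $Q\ge1/t$ is large, and this arc turns through a small angle. Place the origin at the end of $\mathcal A_B$ where the tangent is parallel to $v$. Use coordinates $\xi$ along $v$ and $h$ along the inner normal. The arc is then a graph $h=\psi(\xi)$ with $\psi(0)=\psi'(0)=0$ and $\psi''\asymp1/N$, and

$$S_B\subset\{|\xi|\le C\Delta_B,\ |h-\psi(\xi)|\le Ct\}.$$

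On this region $-Ct\le h\le Ch_0$, where $h_0=\Delta_B^2/N\ge N/Q^4\ge t$.

Since $|\psi'|\asymp\sqrt{\psi/N}$, the line at height $h$ meets the region in at most two intervals, of total length $O\big(t\sqrt{N/\max\{h,t\}}\big)$. The lattice points lie on lines $1/|v|$ apart, with spacing $|v|$ along each line. Comparing the sum over these lines with an integral gives

$$|S_B|\lesssim1+h_0|v|+\frac{\sqrt{Nt}}{|v|}+t\sqrt{Nh_0}=1+\frac{\Delta_B}{|v'|}+t\Delta_B\frac{|v'|}{\sqrt{Nt}}+t\Delta_B.$$

Every term is $O(t\Delta_B)$, because $t|v'|\ge1/2$ and $Nt\ge N/Q\ge Q^2$. ∎

### B.3. The Cover

Recall that the depth of a pixel is its distance to the union of the contours. We cover $G$ by three kinds of families.

**Single pixels.** The first family consists of all pixels of depth at most $16/q$, together with all pixels within $C_0q^3$ of a junction, where $C_0=40H$. By Lemma 11 with $k=0$, it has $O(N/q+q^6)=O(N/q)$ members. They are flat, their halos are disjoint, their loads are zero, and $L_P=1$.

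**Farey boxes.** Fix $1\le k\le k_*$, with $Q$ and $t$ as in (11). For a contour $\Gamma$ and a pair $B=\{v,v'\}$, let $a,a'$ be the largest powers of two such that

$$a\le\max\{1,t|v'|/8\},\qquad a'\le\max\{1,t|v|/8\}.$$

Since $v,v'$ form a basis of $\mathbb Z^2$, we can tile the lattice by $a\times a'$ boxes in this basis. Keep a tile if it contains a pixel $z$ such that:

* the depth of $z$ lies in $(t,16t]$;
* $z$ is farther than $C_0q^3$ from the junctions;
* a nearest contour point $y$ of $z$ lies on $\mathcal A_B$.

The tiles kept for all $\Gamma$ and $B$ form the family of level $k$. We check four properties.

*Flatness.* A point of the halo is $z+iv+i'v'$, with $|i|\le2(a-1)\le t|v'|/4$ and $|i'|\le t|v|/4$. Let $\nu$ be the unit normal at $y$ pointing towards $z$. By (12), the halo lies in the rectangle

$$\{y+h\nu+\xi\nu^\perp:\ t/2\le h\le17t,\ |\xi|\le tQ^2\}.$$

On this rectangle,

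$$\xi^2+h^2\le290\,t^2Q^4=290\,tq^3<2hN/H.$$

So the rectangle lies in one of the two discs of (F1) and misses $\Gamma$. It lies within $18q^3$ of $y$, so it is inside the frame. By (3) and the choice of $C_0$, it also misses the other contours. Hence the tile is a flat box.

By (F1), the point $y+\xi\nu^\perp$ is within $H\xi^2/N\le t$ of $\Gamma$. The halo is therefore contained in $S_B$.

*Overlap.* For fixed $\Gamma$ and $B$, a pixel lies in at most nine halos. Every arc $\mathcal A_B$ has length $\gtrsim q^3$, so by (F2) a pixel belongs to $O(1)$ of the sets $S_B$. The overlap is thus $O(1)$.

*Loads.* We have $aa'\le(tQ)^2=64^k$, so $L_P\lesssim k^{3/2}$. Moreover $a/a'\le2Q/|v|$ and $a'/a\le1\le Q/|v'|$. The load in any direction $u$ is therefore

$$\alpha_{P,u}\lesssim k^{3/2}\,\frac Q{|u|}=k^{3/2}\,2^{-k}\,\frac q{|u|}. \tag{13}$$

*Number.* For fixed $\Gamma$ and $B$, the tiles are disjoint subsets of $S_B$. Each has $aa'\gtrsim tQ\sqrt{t|v|}$ pixels, because $a\gtrsim tQ$ and $a'\gtrsim\max\{1,t|v|\}$. Every vector belongs to two pairs, so $\sum_B|v|^{-3/2}\lesssim\sqrt Q$. By Lemma 11, the number of boxes of level $k$ is at most a constant times

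$$\sum_B\frac{t\Delta_B}{tQ\sqrt{t|v|}}\lesssim\frac N{Q^2\sqrt t}\sum_B|v|^{-3/2}\lesssim\frac N{Q\sqrt{tQ}}=2^{-k/2}\,\frac Nq. \tag{14}$$

**Squares.** The pixels not yet covered have depth greater than $16^{k_*+1}/q>q^3$. For each integer $j\ge0$ with $q^3/2<2^j\le2N$, put $a=\max\{1,2^{j-2}\}$. Cover $G$ by a grid of axis-parallel $a\times a$ squares, shifting the last row and column back into $G$ if necessary. Keep the squares that contain a pixel of depth in $(2^j,2^{j+1}]$.

The halo of such a square lies within $2\sqrt2(a-1)<2^j$ of that pixel, so the square is flat. The overlap is $O(1)$. The squares lie within $3\cdot2^j$ of the contours, so there are $O(N2^{-j})$ of them. Their loads lie in the two axis directions, and both the loads and $L_P$ are $O((j+1)^{3/2})$.

*Proof of Theorem 4.* The families above cover $G$ and have overlap $\mu=O(1)$. Summing (13) over $k$, and the loads of the squares over $j$, shows that (8) holds with

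$$\lambda=C\big(q+\log^{5/2}N\big).$$

There are $O(q^2)$ directions. By Lemma 10, the square of the first term of (9) is at most a constant times

$$\lambda^2q^4\mathcal L\lesssim q^6\mathcal L+q^4\log^6N\lesssim N/q,$$

where we used $q^7\mathcal L\le N$. By (14) and the other two counts, the second term of (9) is at most a constant times

$$\sqrt{N/q}+\sum_{k\ge1}\big(k^3\,2^{-k/2}N/q\big)^{1/2}+\sum_{2^j>q^3/2}\big((j+1)^3\,2^{-j}N\big)^{1/2}\lesssim\sqrt{N/q}.$$

Proposition 9 completes the proof. ∎

## Appendix C. Proof of Theorem 6

Here $f(x)=\|\Omega_wx\|_1$, and all constants are absolute. We write $\mathbf 1_z$ for the indicator of the pixel $z$. We first show that the descent cone is large when many pixels are cheap to change.

**Lemma 12.** *Let $x\ne0$, $\tau\ge0$ and $T>0$ satisfy $f(x)\ge\tau T\|x\|_2$. Suppose that there are a sign $s=\pm1$ and a set $Y$ of $n\ge1$ pixels such that $f'(x;s\mathbf 1_z)\le\tau$ for all $z\in Y$. Then*

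$$\delta(\Omega_w,x)\ge\frac1{8\pi}\min\{n,T^2\}.$$

*Proof.* For a standard Gaussian vector $g$, put

$$h=\sum_{z\in Y:\ sg(z)>0}s\mathbf 1_z\ -\ \frac nT\,\frac x{\|x\|_2}.$$

The function $f'(x;\cdot)$ is sublinear and $f'(x;-x)=-f(x)$. Hence $f'(x;h)\le0$, that is, $h\in\mathcal D$. It follows that

$$\frac n{\sqrt{2\pi}}=\mathbb E\langle g,h\rangle\le\mathbb E\big[\|\Pi_{\mathcal D}g\|_2\|h\|_2\big]\le\sqrt\delta\,\Big(\sqrt n+\frac nT\Big).\qquad∎$$

### C.1. A Random Pair of Discs

We run one argument in two cases:

* **(a)** $q=N^{1/7}$, and the graph is arbitrary;
* **(b)** $q=R\le N^{1/7}$, and the graph has range at most $R$.

Put $\rho=N/8$ and $t=\epsilon/q$. The absolute constant $\epsilon\le1/100$ will be fixed later, and $N$ is then taken large.

Let $G_0$ be the set of pixels within $\rho/2$ of the centre of the image. Define the *long degree* of a pixel by

$$\theta(z)=\sum_{y:\,|y-z|>q}w_{zy},$$

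and let $\theta_0$ be a median of $\theta$ on $G_0$. A pixel of $G_0$ is *light* if $\theta(z)\le\theta_0$ and *heavy* if $\theta(z)\ge\theta_0$. Each kind makes up at least half of $G_0$. In case (b) we have $\theta_0=0$.

Draw a point $o$ uniformly from the disc of radius $2\rho$ about the centre of the image. Let $X^-$ and $X^+$ be the sets of pixels within distance $\rho$ and $\rho+t$ of $o$, and let $A=X^+\setminus X^-$. Both $\mathbf 1_{X^-}$ and $\mathbf 1_{X^+}$ are simple phantoms. For $z\in A$,

$$f'(\mathbf 1_{X^-};\mathbf 1_z)=\sum_{y\notin X^-}w_{zy}-\sum_{y\in X^-}w_{zy},\qquad f'(\mathbf 1_{X^+};-\mathbf 1_z)=\sum_{y\in X^+}w_{zy}-\sum_{y\notin X^+}w_{zy}.$$

When these are added, every edge leaving the annulus cancels:

$$f'(\mathbf 1_{X^-};\mathbf 1_z)+f'(\mathbf 1_{X^+};-\mathbf 1_z)=2\deg_A(z),\qquad\deg_A(z):=\sum_{y\in A}w_{zy}. \tag{15}$$

Now fix a light pixel $z$. The event $z\in A$ has probability at least $t/(2\rho)$. Conditionally on this event, $o$ lies within $t$ of $z+\rho e_\vartheta$, where $e_\vartheta=(\cos\vartheta,\sin\vartheta)$ and the direction $\vartheta$ of $o-z$ is uniform. For $y=z+re_\varphi$, define

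$$\Phi_\vartheta(y)=\frac{|y-z-\rho e_\vartheta|^2-\rho^2}{2\rho}=\frac{|y-z|^2}{2\rho}-\langle y-z,e_\vartheta\rangle=r\Big(\frac r{2\rho}-\cos(\vartheta-\varphi)\Big).$$

For a pixel $y$, the first expression shows that

$$\Phi_\vartheta(y)<-3t\ \Rightarrow\ y\in X^-,\qquad\Phi_\vartheta(y)>3t\ \Rightarrow\ y\notin X^+. \tag{16}$$

In the next two lemmas, probabilities are conditional on $z\in A$.

### C.2. Little Weight Stays in the Annulus

**Lemma 13.** *With probability at least $1-C\epsilon$, we have $\deg_A(z)\le\theta_0/q^2$.*

*Proof.* Let $y\ne z$ be a pixel at distance $r$ from $z$. By (16), $y\in A$ forces $\cos(\vartheta-\varphi)$ to lie within $3t/r$ of $r/(2\rho)$.

If $r\le\rho$, this interval stays away from $\pm1$, and the probability is at most $Ct/r$. If $r>\rho$, the probability is at most $C\sqrt{t/\rho}$. This is at most $Ct/q$, because $q^3\le\epsilon\rho$ for large $N$.

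By a union bound, the probability that $A$ contains another pixel within distance $q$ of $z$ is at most $Ctq=C\epsilon$. The pixels farther than $q$ contribute to $\deg_A(z)$ an expected weight of at most

$$C\,\frac tq\,\theta(z)\le C\epsilon\,\frac{\theta_0}{q^2}.$$

If $\theta_0=0$ this contribution vanishes. Otherwise Markov's inequality completes the proof. ∎

### C.3. Much Weight Crosses the Annulus

**Lemma 14.** *There is a constant $c_1>0$, independent of $\epsilon$, such that with probability at least $c_1$,*

$$\min\{f(\mathbf 1_{X^-}),f(\mathbf 1_{X^+})\}\ge c_1\theta_0Nq. \tag{17}$$

*Proof.* We may assume $\theta_0>0$, so we are in case (a) and $q$ is large.

Let $U$ be the set of heavy pixels at distance at least $\rho/4$ from $z$. They are all within $\rho$ of $z$, and

$$|U|\ge\frac{\pi\rho^2}8-\frac{\pi\rho^2}{16}-O(\rho)\gtrsim N^2.$$

Say that $\vartheta$ *separates* $y$ from $y'$ if $|\Phi_\vartheta(y)|\le q$ and the numbers $\Phi_\vartheta(y),\Phi_\vartheta(y')$ have opposite signs, both with modulus greater than $3t$. By (16), the pair $\{y,y'\}$ is then cut by both discs.

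*Claim.* If $y\in U$ and $y'\ne z$ is a pixel with $|y-y'|>q$, then $\vartheta$ separates $y$ from $y'$ with probability at least $q/(2\pi N)$.

To prove the claim, write $y=z+re_\varphi$ and define $\beta\in(0,\pi/2)$ by $\cos\beta=r/(2\rho)\in[1/8,1/2]$. The function $\vartheta\mapsto\Phi_\vartheta(y)$ changes sign at $\vartheta_\pm=\varphi\pm\beta$. Near these two angles its derivative has modulus between $\rho/8$ and $\rho$. Note also that

$$y-z=\rho\,(e_{\vartheta_+}+e_{\vartheta_-}). \tag{18}$$

Let $\omega\in[q/(8\rho),q/(4\rho)]$. At each of the four angles $\vartheta_+\pm\omega$ and $\vartheta_-\pm\omega$, we have

$$3t<q/64\le|\Phi_\vartheta(y)|\le q/4.$$

Suppose that none of these angles separates $y$ from $y'$. Then $\Phi_\vartheta(y')\ge-3t$ at one of the angles $\vartheta_+\pm\omega$, and $\Phi_\vartheta(y')\le3t$ at the other. By continuity, $|\Phi_\vartheta(y')|\le3t$ at some angle within $\omega$ of $\vartheta_+$. The same holds near $\vartheta_-$.

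Let $e,e'$ be the unit vectors of these two angles, and put $h=y'-z$. Then

$$\Big|\frac{|h|^2}{2\rho}-\langle h,e\rangle\Big|\le3t,\qquad\Big|\frac{|h|^2}{2\rho}-\langle h,e'\rangle\Big|\le3t.$$

Since $\omega$ is small, $|e-e'|\ge1$ and $|e+e'|\ge1/5$. Let $h_1,h_2$ be the coordinates of $h$ along the orthogonal directions of $e+e'$ and $e-e'$. Subtracting the two relations gives $|h_2|\le6t$. Adding them gives

$$|h_1|\cdot\big|h_1-\rho|e+e'|\big|\le6t\rho+h_2^2\le7t\rho.$$

One of the two factors is at least $\rho/10$, so the other is at most $70t$. Hence $h$ lies within $76t<1$ of either $0$ or $\rho(e+e')$.

The first alternative contradicts $y'\ne z$. By (18), the second gives $|y-y'|\le2\rho\omega+1\le q$, which is also a contradiction. So for every $\omega$ in an interval of length $q/(8\rho)=q/N$, at least one of the four angles separates $y$ from $y'$. The four angles range over disjoint intervals, and the claim follows.

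Now consider

$$Z=\sum_{y\in U}\ \sum_{y':\,|y'-y|>q}\frac{w_{yy'}}{\theta(y)}\,\mathbf 1[\vartheta\text{ separates }y\text{ from }y'].$$

The inner sum is at most one. It vanishes unless $y$ lies in the annulus $|\Phi_\vartheta|\le q$, whose width is $O(q)$. Thus $Z\le CNq$ always.

The coefficients $w_{yy'}/\theta(y)$ sum to $|U|$, and those with $y'=z$ sum to at most $\theta(z)/\theta_0\le1$. The claim therefore gives

$$\mathbb EZ\ge(|U|-1)\,\frac q{2\pi N}\ge cNq.$$

These two bounds imply that $Z\ge cNq/2$ with probability at least $c/(2C)$. Finally, each edge occurs at most twice in $Z$, and $\theta(y)\ge\theta_0$ on $U$. Hence $f(\mathbf 1_{X^\pm})\ge\theta_0Z/2$, which proves (17). ∎

*Proof of Theorem 6.* Fix $\epsilon$ so that the failure probability in Lemma 13 is at most $c_1/2$. Call a light pixel $z$ *good* if $z\in A$, $\deg_A(z)\le\theta_0/q^2$, and (17) holds. By Lemmas 13 and 14, the expected number of good pixels is at least

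$$\frac{|G_0|}2\cdot\frac t{2\rho}\cdot\frac{c_1}2\gtrsim\frac Nq.$$

Fix a centre $o$ with at least this many good pixels. Then (17) holds for this centre.

Put $\tau=\theta_0/q^2$. By (15), each good pixel satisfies

$$f'(\mathbf 1_{X^-};\mathbf 1_z)\le\tau\qquad\text{or}\qquad f'(\mathbf 1_{X^+};-\mathbf 1_z)\le\tau.$$

One of these alternatives holds for $n\gtrsim N/q$ pixels. Let $x$ be the indicator of the corresponding disc.

In case (a), we have $\|x\|_2\le N$, so (17) allows us to apply Lemma 12 with $T=c_1q^3$. This gives

$$\delta(\Omega_w,x)\gtrsim\min\{N/q,\ q^6\}=N^{6/7}.$$

In case (b), we have $\tau=0$, so $T$ can be taken arbitrarily large. This gives $\delta(\Omega_w,x)\gtrsim N/R$.

Use case (a) when $R>N^{1/7}$ and case (b) otherwise. In either case the bound obtained is at least a constant times $N/R+N^{6/7}$. ∎
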